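# Weighted Bridge Sets for Distributed LMS: Spectral Equivalence at the Domination Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the consensus-based distributed least-mean square (D-LMS) algorithm, designated *bridge* sensors average the estimates of their neighbors. We ask how many bridges are needed to reproduce the consensus matrix obtained when every sensor is a bridge. Links are ideal, and each bridge is allowed one positive gain. Let a connected network have $J$ sensors and neighborhoods of size at least $\delta$. For every $\eta\in(0,1)$ and $\delta\ge\delta_0(\eta)$, we prove that $(1+\eta)J\ln\delta/\delta$ bridges reproduce this matrix within factors $1\pm\eta$ in the semidefinite order. The leading constant is optimal in the worst case, since some such networks need $(1-\eta)J\ln\delta/\delta$ bridges merely to give every sensor a bridge neighbor. For all $\delta\ge2$, $O(\eta^{-2}J\ln\delta/\delta)$ bridges suffice. For identical sensors with i.i.d. data, finite fourth regressor moments, a static parameter and a small step-size $\mu$, the steady-state error covariance is then preserved within $1\pm O(\eta+\mu)$, uniformly over networks.**

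## I. Introduction

The D-LMS algorithm of Mateos, Schizas and Giannakis [11] enforces agreement through the bridge sensors introduced in [13]. Their number governs the communication cost, and [11, Remark 2] presents the choice of bridges as a trade-off between this cost and robustness to failures. The choice also determines the matrix in the algorithm's proportional-integral consensus loop. Performance for a given bridge set is analyzed in [12], and [10] relates the same type of matrix to the convergence rate of consensus optimization. To our knowledge, it has not been asked how few bridges can reproduce the all-bridge algorithm.

Any bridge set must dominate the communication graph. If all neighborhoods have at least $\delta$ members, a dominating set of size at most $J(1+\ln\delta)/\delta$ exists [3, Ch. 1], and this bound is asymptotically sharp [2]. Caro, West and Yuster [7] showed that requiring the dominating set to be connected leaves the leading term unchanged. Connectivity allows consensus, but does not control its speed.

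Spectral sparsification gives such control. However, the bounds in [6], [8] retain $O(J/\eta^2)$ summands, while here there are only $J$ candidate bridges. Importance sampling [14], [5], combined with our Lemma 1, would give $O(\eta^{-2}J\ln J/\delta)$ bridges. Kathuria [9] recently replaced the logarithm of the dimension by that of the rank in higher-rank matrix signing. These tools reweight a fixed sum, and the resulting sparsifier size bounds grow like $\eta^{-2}$.

This paper shows that, for large $\delta$, spectral equivalence to any fixed accuracy also leaves the leading term of the domination bound unchanged. The key is that each D-LMS sensor normalizes its own penalties, so the consensus matrix depends nonlinearly on the bridge set (Section II). We select the bridges in layers, with a sampling rule that has the constants of the Poisson tail bound (Section III). We then prove the equivalence (Section IV) and derive its consequences for the estimation error (Section V). Section VI discusses limitations.

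*Notation:* Matrices and vectors are in bold. We write $\mathbf M[\mathbf z]:=\mathbf z^T\mathbf M\mathbf z$, $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the positive semidefinite (PSD) order, and bdiag for a block diagonal matrix. The all-ones vector is $\mathbf 1$, and $\mathbf i_j$ is the $j$-th coordinate vector.

## II. Preliminaries and Problem Statement

The network is a connected undirected graph on $J$ sensors. The neighborhood $\mathcal N_j$ includes $j$ itself, and $|\mathcal N_j|\ge\delta\ge2$ for all $j$. No upper bound on the degrees is assumed. Put
$$k:=J/\delta,\qquad a_{jb}:=\begin{cases}1/|\mathcal N_j|,&b\in\mathcal N_j,\\0,&\text{otherwise.}\end{cases}$$
Thus $\sum_ba_{jb}=1$ and $a_{jb}\le1/\delta$.

A gain vector $\boldsymbol\beta\in[0,\infty)^J$ defines the bridge set $\mathcal B:=\{b:\beta_b>0\}$, with $\mathcal B_j:=\mathcal B\cap\mathcal N_j$. The *coverage* of sensor $j$, which must be positive, and its penalty coefficients are
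$$y_j:=\sum_b\beta_ba_{jb},\qquad c_j^b:=\frac{\beta_ba_{jb}}{y_j}.$$
Sensor $j$ therefore divides a unit penalty among its bridges in proportion to their gains. Equal gains give the choice $c_j=1/|\mathcal B_j|$ of [11].

Sensor $j$ observes a regressor $\mathbf h_j(t)\in\mathbb R^p$ and a scalar $x_j(t)$. With step-sizes $\mu_j>0$, constants $\varepsilon_j>0$ and errors $e_j(t+1):=x_j(t+1)-\mathbf h_j^T(t+1)\mathbf s_j(t)$, D-LMS over ideal links reads
$$\begin{aligned}
\mathbf v_j^b(t)&=\mathbf v_j^b(t-1)+\varepsilon_jc_j^b\big(\mathbf s_j(t)-\bar{\mathbf s}_b(t)\big),\\
\mathbf s_j(t+1)&=\mathbf s_j(t)+\mu_j\Big[2\mathbf h_j(t+1)e_j(t+1)-\sum_{b\in\mathcal B_j}\big(\varepsilon_j\mathbf v_j^b(t)+\varepsilon_j^2c_j^b(\mathbf s_j(t)-\bar{\mathbf s}_b(t))\big)\Big],\\
\bar{\mathbf s}_b(t+1)&=\frac{\sum_{j\in\mathcal N_b}\big(\varepsilon_j\mathbf v_j^b(t)+\varepsilon_j^2c_j^b\mathbf s_j(t+1)\big)}{\sum_{j\in\mathcal N_b}\varepsilon_j^2c_j^b}.
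\end{aligned}$$

Write $D_j:=\varepsilon_j^2$ and $\mathbf D:=\operatorname{diag}(D_1,\dots,D_J)$. Take $\mathbf v_j^b(-1)=\mathbf 0$, and let $\bar{\mathbf s}_b(0)$ be the average of the $\mathbf s_j(0)$ with weights $D_jc_j^b$. By induction, $\sum_j\varepsilon_j\mathbf v_j^b(t)=\mathbf 0$ and $\bar{\mathbf s}_b(t)$ is the same weighted average of the $\mathbf s_j(t)$. As in [11, Eq. (13)], this gives
$$\mathbf s_j(t+1)=\mathbf s_j(t)+2\mu_j\mathbf h_j(t+1)e_j(t+1)-\mu_j\sum_i[\mathbf L_{\boldsymbol\beta}]_{ji}\Big(\mathbf s_i(t)+\sum_{t'=0}^t\mathbf s_i(t')\Big),\tag{1}$$
where the *consensus matrix* is defined by
$$\mathbf L_{\boldsymbol\beta}[\mathbf z]:=\sum_{b\in\mathcal B}\ \min_{u\in\mathbb R}\sum_jD_jc_j^b(z_j-u)^2.\tag{2}$$

The bridges enter (1) only through this matrix. Let $\mathbf L:=\mathbf L_{\mathbf 1}$ be the all-bridge matrix. We seek $\boldsymbol\beta$ with few nonzero entries such that
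$$(1-\eta)\mathbf L\preceq\mathbf L_{\boldsymbol\beta}\preceq(1+\eta)\mathbf L,\qquad 0<\eta<1.\tag{3}$$
By connectivity, the kernel of $\mathbf L$ consists of the constant vectors. Hence (3) guarantees that the bridge constraints enforce consensus.

**Remark 1:** A bridge set can enforce consensus and still be far from (3). Take $\delta$ cliques of $\delta-1$ sensors, with $D_j=1$. Join each pair of cliques by one link, so that every sensor has one outside link. Let the bridges be the ends of the links joining clique $i$ to clique $i+1$, for $1\le i<\delta$. If $\mathbf z$ equals $i$ on clique $i$, then $\mathbf L_{\boldsymbol\beta}[\mathbf z]\le2(\delta-1)$ for any gains, whereas $\mathbf L[\mathbf z]=(\delta-1)(\delta^2-1)/6$.

**Remark 2:** Unequal gains are needed in general. Join two cliques of $\delta$ sensors by one link, take $D_j=1$, and let $\mathbf z$ be the indicator of one clique. Then $0<\mathbf L[\mathbf z]\le2/\delta$. With equal gains, $\mathbf L_{\boldsymbol\beta}[\mathbf z]$ is either zero or at least $1/(2|\mathcal B|)$, so (3) forces $|\mathcal B|\ge J/16$.

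## III. The Bridge Selection

We first isolate a part of $\mathbf L$ that has small trace. We then construct gains that reproduce such parts accurately while keeping every sensor covered.

### A. Splitting the Consensus Matrix

Let $W_b:=\sum_jD_ja_{jb}$ and $\varpi_{jb}:=D_ja_{jb}/W_b$. For $\mathbf z\in\mathbb R^J$ define
$$\bar z_b:=\sum_j\varpi_{jb}z_j,\qquad\hat z_j:=\sum_ba_{jb}\bar z_b,\qquad q_j:=z_j-\hat z_j,\qquad d_{jb}:=\hat z_j-\bar z_b.$$
Here $q_j$ is the instantaneous consensus error of [11] in the all-bridge network, and $d_{jb}$ measures disagreement among the bridges heard by $j$. Define PSD forms
$$\mathbf G_{jb}[\mathbf z]:=D_ja_{jb}d_{jb}^2,\qquad\mathbf S_b[\mathbf z]:=W_b^{-1}\Big(\sum_jD_j^{1/2}a_{jb}z_j\Big)^2,$$
and put $\mathbf G_b:=\sum_j\mathbf G_{jb}$, $\mathbf G:=\sum_b\mathbf G_b$, $\mathbf S:=\sum_b\mathbf S_b$.

In Sections III and IV, forms built from the $q_j$ and $d_{jb}$ are regarded as matrices on $\mathbb R^J$ modulo constants, **in a basis for which $\mathbf L=\mathbf I_{J-1}$**. Their norms and traces refer to this basis. The matrices $\mathbf S_b$ remain in the standard basis.

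**Lemma 1:** *We have*
$$\mathbf L[\mathbf z]=\sum_jD_jq_j^2+\mathbf G[\mathbf z].\tag{4}$$
*Both $\mathbf S$ and $\mathbf G$ have norm at most $1$ and trace at most $k$.*

*Proof:* Equation (4) follows from $\mathbf L[\mathbf z]=\sum_{j,b}D_ja_{jb}(q_j+d_{jb})^2$ and $\sum_ba_{jb}d_{jb}=0$. Also $\operatorname{tr}\mathbf S_b=\sum_j\varpi_{jb}a_{jb}\le1/\delta$, so $\operatorname{tr}\mathbf S\le k$.

With $\mathbf x:=\mathbf D^{1/2}\mathbf z$, we have $\mathbf L[\mathbf z]=(\mathbf I-\mathbf S)[\mathbf x]$, so $\mathbf S\preceq\mathbf I$. Moreover $\mathbf D^{1/2}\mathbf q=(\mathbf I-\mathbf S)\mathbf x$, and (4) gives $\mathbf G[\mathbf z]=(\mathbf S(\mathbf I-\mathbf S))[\mathbf x]$. The eigenvalues of $\mathbf G$ are thus those of $\mathbf S$ other than $1$. □

### B. A Sampling Rule

The next lemma is an existence version of the matrix Chernoff bound [15], with a trace in place of the dimension. It is similar in spirit to [9], but we need its precise constants. The proof combines the barrier method of [6], with a barrier position recomputed at every step as in [1], and importance sampling. Let $\psi(\theta):=e^\theta-1-\theta$.

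**Lemma 2:** *Let $\{\pi_b\}$ be a positive probability vector. For $i=1,\dots,f$, let $\theta_i\ne0$ and $\mathbf 0\preceq\mathbf B_b^i\preceq\mathbf I$, and put $\bar{\mathbf B}^i:=\sum_b\pi_b\mathbf B_b^i$ and $r_i:=\operatorname{tr}\bar{\mathbf B}^i$. For any $m>0$ and $0<\lambda\le1/4$, there are weights $w_b\ge0$, at most $(1+\lambda)m$ of them nonzero, such that for all $i$*
$$\theta_i\Big(\sum_bw_b\mathbf B_b^i-m\bar{\mathbf B}^i\Big)\preceq(1+3\lambda)\psi(\theta_i)\,m\bar{\mathbf B}^i+\ln\Big(1+\frac{2fe^{2|\theta_i|}r_i}{\lambda^3}\Big)\mathbf I.\tag{5}$$

*Proof:* We may assume all $r_i>0$. It suffices to treat $m\ge m_0$, where $m_0$ depends only on $f,\lambda,\theta_i,r_i$ and $\max_b\operatorname{tr}\mathbf B_b^i$. To see this, take $M$ copies of the index set, give each copy of $b$ probability $\pi_b/M$, and place the matrices of different copies in different diagonal blocks. The listed parameters do not change, so for large $M$ the lemma applies with $Mm$ in place of $m$. Each diagonal block of the resulting inequality is (5), and some copy has at most $(1+\lambda)m$ nonzero weights.

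*Step 1: the barrier.* Set
$$\Phi(\mathbf X):=\sum_{l\ge1}l^{-1}\operatorname{tr}e^{l\mathbf X}.$$
This equals $-\ln\det(\mathbf I-e^{\mathbf X})$ for $\mathbf X\prec\mathbf 0$, and is infinite for other symmetric $\mathbf X$. Let $\mathbf X\prec\mathbf 0$, $\mathbf 0\preceq\mathbf B\preceq\mathbf I$ and $0\le\tau\le1$. Put $g:=e^\theta-1$, $\mathbf N:=(e^{-\mathbf X}-\mathbf I)^{-1}$ and $v:=\tau g\operatorname{tr}(\mathbf N\mathbf B)$. We claim that
$$\Phi(\mathbf X+\tau\theta\mathbf B)\le\Phi(\mathbf X)+v+v^2\qquad\text{if }v\le1/2.\tag{6}$$

We use the generalized Golden–Thompson inequality (see [4]): for symmetric $\mathbf X,\mathbf Y$ and integers $l\ge1$,
$$\operatorname{tr}e^{l(\mathbf X+\mathbf Y)}\le\operatorname{tr}\big(e^{\mathbf X/2}e^{\mathbf Y}e^{\mathbf X/2}\big)^l.$$
Scalar convexity gives $e^{\tau\theta\mathbf B}\preceq\mathbf I+\tau g\mathbf B$. Therefore $\operatorname{tr}e^{l(\mathbf X+\tau\theta\mathbf B)}\le\operatorname{tr}\mathbf C^l$, where $\mathbf C:=e^{\mathbf X/2}(\mathbf I+\tau g\mathbf B)e^{\mathbf X/2}\succ\mathbf 0$. Furthermore,
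$$\mathbf I-\mathbf C=(\mathbf I-e^{\mathbf X})^{1/2}\big(\mathbf I-\tau g\,\mathbf N^{1/2}\mathbf B\mathbf N^{1/2}\big)(\mathbf I-e^{\mathbf X})^{1/2}.$$
The eigenvalues of $\tau g\mathbf N^{1/2}\mathbf B\mathbf N^{1/2}$ have one sign and sum to $v$. The middle factor is thus positive definite, with determinant at least $1-v$. Summing over $l$ gives $\Phi(\mathbf X+\tau\theta\mathbf B)\le\Phi(\mathbf X)-\ln(1-v)$, which implies (6).

*Step 2: the potentials.* For each family, suppressing $i$, define
$$\nu:=\frac{\lambda^2\psi(\theta)}{fg^2},\qquad\omega:=\ln\Big(1+\frac r{\lambda\nu}\Big).$$
For a nonnegative combination $\mathbf A$ of the $\mathbf B_b$, let
$$\Psi(\mathbf A):=\min_{u\in\mathbb R}\big\{\nu u+\Phi(\theta\mathbf A-u\bar{\mathbf B}-\omega\mathbf I)-\Phi(-\omega\mathbf I)\big\}.$$
Since $\mathbf A$ is dominated by a multiple of $\bar{\mathbf B}\neq\mathbf 0$, the objective is finite on an open half-line and diverges at both ends. At its minimizer, the corresponding matrix $\mathbf N$ satisfies $\operatorname{tr}(\mathbf N\bar{\mathbf B})=\nu$. The scores $\chi_b:=\operatorname{tr}(\mathbf N\mathbf B_b)/\nu$ therefore satisfy $\sum_b\pi_b\chi_b=1$. Also $\Psi(\mathbf 0)\le0$.

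*Step 3: sampling.* Start with zero weights and perform $\lfloor(1+\lambda)m\rfloor$ steps. At each step, compute the scores for $\mathbf A^i:=\sum_bw_b\mathbf B^i_b$ and set
$$\tau_b:=\Big(1+\frac\lambda f\sum_i\chi_b^i\Big)^{-1}.$$
Draw $b$ with probability $\pi_b/((1+\lambda)\tau_b)$, and add $\tau_b$ to $w_b$. These probabilities sum to one.

In each family $\tau_b\chi_b\le f/\lambda$. Thus $v=g\nu\tau_b\chi_b$ satisfies $|v|\le\lambda\psi(\theta)/|g|$. In particular, $v\le\lambda$ if $\theta>0$, and $v\le0$ if $\theta<0$. Applying (6) at the old minimizer shows that $\Psi$ increases by at most $(g+\lambda\psi(\theta))\nu\tau_b\chi_b$.

The variables $\tau_b\chi_b$ and $\tau_b\operatorname{tr}\mathbf B_b$ are bounded in terms of the listed parameters. Their conditional means are $1/(1+\lambda)$ and $r/(1+\lambda)$. By Chebyshev's inequality for the $2f$ associated martingales, some outcome satisfies, in every family,
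$$\Psi(\mathbf A)\le(g+\lambda\psi(\theta))\nu m+O(\sqrt m),\qquad\operatorname{tr}\mathbf A=mr+O(\sqrt m).$$

*Step 4: conclusion.* The convex function $-\ln(1-e^x)$ has slope $\lambda\nu/r$ at $x=-\omega$. At the final minimizer $u$, this gives
$$\Psi(\mathbf A)\ge\nu u+\frac{\lambda\nu}r(\theta\operatorname{tr}\mathbf A-ur).$$
Combining the last two displays and using $g=\theta+\psi(\theta)$,
$$u\le m\Big(\theta+\frac{1+\lambda}{1-\lambda}\psi(\theta)\Big)+O(\sqrt m)\le m\big(\theta+(1+3\lambda)\psi(\theta)\big)$$
for $m\ge m_0$. Finally, $\theta\mathbf A\prec u\bar{\mathbf B}+\omega\mathbf I$, and Taylor's theorem gives $g^2/\psi(\theta)\le2e^{2|\theta|}$. This proves (5). □

### C. Layered Construction

Fix an arbitrary sequence of networks along which $\delta\to\infty$, with no restriction on $J$ or the $D_j$. The symbols $O$ and $o$ in Lemmas 3 and 4 refer to this sequence. Call an array of PSD matrices *light* if its sum has norm $O(1)$ and trace $O(k)$.

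**Lemma 3:** *Fix $\gamma,\theta>0$ and a fixed number of light families $\{\mathbf Q_b\}$. There is $\boldsymbol\beta\ge\mathbf 0$ with at most $(\gamma+o(1))k\ln\delta$ nonzero entries such that $\|\sum_b(\beta_b-1)\mathbf Q_b\|=o(1)$ for each family and, uniformly in $j$,*
$$\frac{1-e^{-\theta}-1/\gamma}\theta-o(1)\le y_j\le\frac{e^\theta-1+1/\gamma}\theta+o(1).\tag{7}$$

*Proof:* Let $\lambda:=(\ln\delta)^{-1/4}$ and $\kappa_b:=1/\delta+\lambda\sum\operatorname{tr}\mathbf Q_b$, where the sum runs over the families. Then $k\le\kappa:=\sum_b\kappa_b\le(1+o(1))k$. Apply Lemma 2 with $\pi_b:=\kappa_b/\kappa$ and $m:=\gamma\kappa\ln\delta$ to all the families below simultaneously, and put $\beta_b:=w_b/(m\pi_b)$.

First, use $\mathbf B_b:=\operatorname{diag}(a_{1b},\dots,a_{Jb})/\kappa_b$ with exponents $\pm\theta$. Its mean is $\mathbf I/\kappa$, whose trace is at most $\delta$. Dividing (5) by $m/\kappa$ gives
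$$\pm\theta(y_j-1)\le\psi(\pm\theta)+1/\gamma+o(1),$$
which is (7).

Second, for each light family use $\mathbf B_b:=\lambda\mathbf Q_b/\kappa_b$ with exponents $\pm\lambda$. Its mean has trace at most $1$, so
$$\pm\lambda^2\sum_b(\beta_b-1)\mathbf Q_b\preceq O\big(\lambda^3+\lambda^4\ln(1/\lambda)\big)\mathbf I.$$
Division by $\lambda^2$ completes the proof. □

Lemma 3 controls linear functions of the gains. To handle the normalization in (2), we also need products. We obtain them by choosing the bridges in layers, a form of decoupling.

**Lemma 4:** *Fix $\eta\in(0,1)$, an integer $n\ge2$, and a fixed number of light arrays $\{\mathbf Q_{b_1\dots b_l}\}$ with $l\le3$. Put $\rho:=(1+3/\eta)/\ln n$. For large $\delta$ there are nonnegative vectors $\boldsymbol\beta^0,\dots,\boldsymbol\beta^n$, with at most $(1+\eta)k\ln\delta$ nonzero entries in total, such that:*

(a) *Their coverages satisfy $y_-\le y_j^0\le y_+$ and $y_j^\ell\le\rho n$ for $\ell\ge1$, where $y_\pm>0$ depend only on $\eta$.*

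(b) *For each array and all distinct layers $\ell_1,\dots,\ell_l$,*
$$\Big\|\sum_{b_1,\dots,b_l}\big(\beta_{b_1}^{\ell_1}\cdots\beta_{b_l}^{\ell_l}-1\big)\mathbf Q_{b_1\dots b_l}\Big\|=o(1).$$

*Proof:* Each layer will come from Lemma 3. For layer $0$, take $\gamma=1+\eta/3$ and a fixed $\theta$ with $1-e^{-\theta}>1/\gamma$. For the other layers, take $\gamma=\eta/(3n)$ and $\theta=\ln n$. This gives the support bound and (a).

For (b), replace each matrix $\mathbf Q$ by $\operatorname{bdiag}(\mathbf Q,\operatorname{tr}\mathbf Q/k)$. Every nonnegative combination $\mathbf Q'$ of these matrices satisfies $\operatorname{tr}\mathbf Q'\le(k+1)\|\mathbf Q'\|$. Since $k\ge1$, a family of such combinations is light whenever its sum has bounded norm.

Start with all layers equal to $\mathbf 1$, and replace them one at a time. When layer $\ell$ is replaced, each multilinear sum $\sum\beta_{b_1}^{\ell_1}\cdots\beta_{b_l}^{\ell_l}\mathbf Q_{b_1\dots b_l}$ involving it has the form $\sum_b\beta_b^\ell\mathbf Q'_b$. Here $\mathbf Q_b'$ depends only on the other layers. The matrix $\sum_b\mathbf Q_b'$ is the current value of this sum, which by induction is within $o(1)$ of its initial value. Hence $\{\mathbf Q_b'\}$ is light. Apply Lemma 3 to all these families, whose number is fixed. Each sum changes by $o(1)$ in each of the $n+1$ replacements. □

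## IV. Spectral Analysis

The final gains combine the average of layers $1,\dots,n$ with a small multiple of layer $0$. The average reproduces the light parts but may miss some sensors. Layer $0$, which contains most of the bridge budget, ensures that these sensors are covered.

**Proposition 1:** *For every $\eta\in(0,1)$ there is $\delta_0(\eta)$ such that the following hold for all integers $\delta\ge\delta_0(\eta)$.*

(a) *For every connected network with $\min_j|\mathcal N_j|\ge\delta$ and all $\varepsilon_j>0$, there are gains satisfying (3) with*
$$|\mathcal B|\le(1+\eta)\frac{J\ln\delta}\delta.$$

(b) *Some such network has no dominating set of size at most $(1-\eta)J\ln\delta/\delta$.*

Part (b) is classical [2]; its short proof is included for completeness.

*Proof of (a):* It suffices to prove the claim eventually along every sequence of networks with $\delta\to\infty$. Let $\mathbf P_j:=\mathbf S^{1/2}\mathbf i_j\mathbf i_j^T\mathbf S^{1/2}$, and let $\mathbf Q_{jb}$ be any of the four arrays
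$$\mathbf G_{jb},\qquad\varpi_{jb}\mathbf G_b,\qquad\varpi_{jb}\mathbf S_b,\qquad a_{jb}\mathbf P_j.\tag{8}$$
Each sums to $\mathbf G$ or $\mathbf S$. Apply Lemma 4 to all the arrays
$$\sum_j\mathbf Q_{jb},\qquad\sum_ja_{jb'}\mathbf Q_{jb},\qquad\sum_ja_{jb'}a_{jb''}\mathbf Q_{jb},$$
together with the two arrays
$$\mathbf G^\pm_{bb'}[\mathbf z]:=\sum_jD_ja_{jb}a_{jb'}(d_{jb}\pm d_{jb'})^2,$$
each of which sums to $2\mathbf G$. All are light by Lemma 1.

Take $n$ large enough that $\rho\le1$, and $\alpha>0$ with $\alpha(1+y_+)\le1/2$. Define
$$\boldsymbol\beta:=\alpha\boldsymbol\beta^0+\frac1n\sum_{\ell=1}^n\boldsymbol\beta^\ell,\qquad\Delta_j:=\Big(\frac1n\sum_{\ell=1}^ny_j^\ell-1\Big)^2,\qquad\Lambda_j:=\frac1{y_j}-1.$$
The support of $\boldsymbol\beta$ has the required size.

Below, constants $C$ depend only on $\eta$, and constants $C_\alpha$ only on $\eta$ and $\alpha$. Call a quantity *small* if its modulus is at most $C\alpha+C_\alpha\rho+o(1)$. Such a bound can be made arbitrarily close to zero by choosing $\alpha$ small, then $n$ large, then $\delta$ large.

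*Step 1: irregular coverage carries little weight.* We show that each array in (8) satisfies
$$\Big\|\sum_{j,b}\beta_b\Delta_j\mathbf Q_{jb}\Big\|\le12\rho+o(1).\tag{9}$$
Fix a layer $\ell_0\in\{0,\dots,n\}$, and let $\ell,\ell'$ range over $\{1,\dots,n\}\setminus\{\ell_0\}$. Every layer other than $0$ has coverage within $\rho n$ of $1$. Separating layer $\ell_0$ and expanding the square gives
$$\Delta_j\le2\rho^2+\frac{2\rho}n\sum_\ell(y_j^\ell+1)+\frac2{n^2}\sum_{\ell\ne\ell'}(y_j^\ell-1)(y_j^{\ell'}-1).$$
Multiply by $\beta_b^{\ell_0}\mathbf Q_{jb}\succeq\mathbf 0$ and sum over $j,b$. Every resulting product on the right involves distinct layers. By Lemma 4(b), all layers can be replaced by $\mathbf 1$ at a cost of $o(1)$ in norm. This leaves norm at most $2\rho^2+4\rho\le6\rho$. The coefficients of the layers in $\boldsymbol\beta$ sum to $1+\alpha\le2$, which proves (9).

*Step 2: pointwise bounds.* Call $j$ *regular* if $\Delta_j\le\alpha^2$. A regular sensor has $|y_j-1|\le\alpha(1+y_+)\le1/2$, and every sensor has $y_j\ge\alpha y_-$. Consequently, for all $j$,
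$$|\Lambda_j|\le C_\alpha,\qquad|\Lambda_j|+\Lambda_j^2\le C\alpha+C_\alpha\Delta_j,\qquad y_j\le2+\Delta_j.\tag{10}$$
The last bound uses $y_j\le3/2+\sqrt{\Delta_j}$. Irregular sensors also satisfy $1/y_j\le C_\alpha\Delta_j$.

*Step 3: expansion.* Fix $\mathbf z$ with $\mathbf L[\mathbf z]=1$. All estimates below are uniform in $\mathbf z$. Center the $b$-th term of (2) at $\bar z_b$ and minimize over $u$. Using $\sum_bc_j^b=1$ and $\sum_jD_ja_{jb}(z_j-\bar z_b)=0$, we obtain
$$\mathbf L_{\boldsymbol\beta}[\mathbf z]=\sum_jD_jq_j^2+2\sum_jD_jq_j\tilde d_j+T_1-T_2,\tag{11}$$
where
$$\tilde d_j:=\sum_bc_j^bd_{jb},\qquad T_1:=\sum_{j,b}\frac{\beta_b}{y_j}\mathbf G_{jb}[\mathbf z],$$
$$T_2:=\sum_b\frac{\beta_b}{W_b'}\Big(\sum_jD_ja_{jb}\Lambda_j(q_j+d_{jb})\Big)^2,\qquad W_b':=\sum_j\frac{D_ja_{jb}}{y_j}.$$

*Step 4: $T_1-\mathbf G[\mathbf z]$ is small.* Lemma 4(b) gives $\sum_b\beta_b\mathbf G_b=(1+\alpha)\mathbf G+o(1)$. The remaining difference is at most $\sum_{j,b}\beta_b|\Lambda_j|\mathbf G_{jb}[\mathbf z]$ in modulus, and this is small by (9) and (10).

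*Step 5: $\sum_jD_j\tilde d_j^2$ is small.* For irregular $j$, Jensen's inequality gives
$$D_j\tilde d_j^2\le y_j^{-1}\sum_b\beta_b\mathbf G_{jb}[\mathbf z]\le C_\alpha\Delta_j\sum_b\beta_b\mathbf G_{jb}[\mathbf z].$$
The sum of these terms is small by (9).

For all $j$, put $d_j^\ell:=\sum_b\beta_b^\ell a_{jb}d_{jb}$. Regular sensors satisfy
$$\tilde d_j^2\le8\alpha^2(d_j^0)^2+8\Big(\frac1n\sum_{\ell=1}^nd_j^\ell\Big)^2.$$
By Cauchy–Schwarz and Lemma 4(b),
$$\sum_jD_j(d_j^\ell)^2\le\Big(\max_jy_j^\ell\Big)\sum_b\beta_b^\ell\mathbf G_b[\mathbf z]\le(1+o(1))\max_jy_j^\ell.$$
For $\ell\ne\ell'$, Lemma 4(b) also gives
$$\sum_jD_jd_j^\ell d_j^{\ell'}=\frac14\sum_{b,b'}\beta_b^\ell\beta_{b'}^{\ell'}(\mathbf G^+_{bb'}-\mathbf G^-_{bb'})[\mathbf z]=o(1).$$
Hence the regular sensors contribute at most $8\alpha^2y_++8\rho+o(1)$.

*Step 6: $T_2$ is small.* Put $\bar\Delta_b:=\sum_j\varpi_{jb}\Delta_j$. Jensen's inequality and (10) give
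$$W_b/W_b'\le\sum_j\varpi_{jb}y_j\le2+\bar\Delta_b.$$
With $\boldsymbol\Lambda:=\operatorname{diag}(\Lambda_1,\dots,\Lambda_J)$, Cauchy–Schwarz then yields
$$T_2\le2\sum_b\beta_b(2+\bar\Delta_b)\Big(\mathbf S_b[\boldsymbol\Lambda\mathbf D^{1/2}\mathbf q]+\sum_j\Lambda_j^2\mathbf G_{jb}[\mathbf z]\Big).$$
We have $\|\mathbf D^{1/2}\mathbf q\|\le1$ by (4), and $\|\boldsymbol\Lambda\|\le C_\alpha$. The terms containing $\bar\Delta_b$ are therefore small, by (9) for the second and third arrays in (8). The term $\sum_{j,b}\beta_b\Lambda_j^2\mathbf G_{jb}[\mathbf z]$ is small as in Step 4.

Since $\sum_b\beta_b\mathbf S_b=(1+\alpha)\mathbf S+o(1)$, it remains to bound
$$\|\boldsymbol\Lambda\mathbf S\boldsymbol\Lambda\|=\Big\|\sum_j\Lambda_j^2\mathbf P_j\Big\|\le C\alpha+C_\alpha\Big\|\sum_jy_j\Delta_j\mathbf P_j\Big\|.$$
Here we used (10) and $y_j\ge\alpha y_-$. The right side is small by (9) for the fourth array.

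Comparing (11) with (4), and applying Cauchy–Schwarz to the cross term, gives
$$|\mathbf L_{\boldsymbol\beta}[\mathbf z]-1|\le2\Big(\sum_jD_j\tilde d_j^2\Big)^{1/2}+|T_1-\mathbf G[\mathbf z]|+T_2.$$
For suitable fixed $\alpha$ and $n$, this is at most $\eta$ once $\delta$ is large. This proves (a).

*Proof of (b):* Take $J=\delta^2$, and include each edge independently with probability $(1+\eta/2)/\delta$. With probability tending to one, the graph is connected and all degrees are at least $\delta$. Let $m:=\lfloor(1-\eta)\delta\ln\delta\rfloor$. For large $\delta$, a fixed set of $m$ sensors misses each outside sensor independently with probability at least $\delta^{-1+\eta/2}$. The probability that some such set dominates is at most
$$J^m\exp\big(-(J-m)\delta^{-1+\eta/2}\big)\to0.\qquad\square$$

The threshold $\delta_0(\eta)$ produced by this proof is very large. A single application of Lemma 2 gives a bound without a threshold.

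**Proposition 2:** *There is an absolute constant $C$ with the following property. For all $\delta\ge2$ and $\eta\in(0,1)$, every connected network with $\min_j|\mathcal N_j|\ge\delta$ and any $\varepsilon_j>0$ has gains satisfying (3) with $|\mathcal B|\le C\eta^{-2}J\ln\delta/\delta$.*

*Proof:* Let $\mathbf R_b[\mathbf z]:=\sum_jD_ja_{jb}(q_j+d_{jb})^2$ be the $b$-th term of $\mathbf L[\mathbf z]$. By (4), $\mathbf R_b\preceq(2/\delta)\mathbf I+2\mathbf G_b$. Put $\kappa_b:=2/\delta+2\operatorname{tr}\mathbf G_b$, so that $2k\le\kappa:=\sum_b\kappa_b\le4k$.

Apply Lemma 2 to $\mathbf B_b:=\operatorname{bdiag}(\mathbf R_b,a_{1b},\dots,a_{Jb})/\kappa_b$ with $\pi_b:=\kappa_b/\kappa$. The mean is $\mathbf I/\kappa$, with trace at most $\delta$. Use $\lambda=1/4$, exponents $\pm\eta/12$, and $m=C'\eta^{-2}\kappa\ln\delta$ with $C'$ a large absolute constant. For $\beta_b:=w_b/(m\pi_b)$, inequality (5) gives
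$$\Big\|\sum_b\beta_b\mathbf R_b-\mathbf I\Big\|\le\frac\eta3,\qquad|y_j-1|\le\frac\eta3.$$
By (2), $\mathbf L_{\boldsymbol\beta}$ lies between $(1+\eta/3)^{-1}$ and $(1-\eta/3)^{-1}$ times $\sum_b\beta_b\mathbf R_b$. This implies (3). □

**Remark 3:** Suppose all neighborhoods have exactly $\delta\ge\delta_0(\eta)$ members. All-bridge D-LMS delivers $2J(\delta-1)$ vectors per iteration, counting each receiver separately. With the bridges of Proposition 1 it delivers at most $2(1+\eta)J\ln\delta$.

## V. Mean-Square Analysis

We now translate (3) into estimation performance. All matrices are again in the standard basis. The initial estimates are deterministic, and we assume:

- **(As1)** $x_j(t)=\mathbf h_j^T(t)\mathbf s_0+\epsilon_j(t)$, where the pairs $(\mathbf h_j(t),\epsilon_j(t))$ are i.i.d. over $j$ and $t$.
- **(As2)** $\epsilon_j(t)$ has mean zero and variance $\sigma^2$, and is independent of $\mathbf h_j(t)$.
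- **(As3)** $\mathbf K:=E[\mathbf h\mathbf h^T]\succ\mathbf 0$, and $E[\|\mathbf h\|^2\mathbf h\mathbf h^T]\preceq R\,\mathbf K$ for some finite $R$.

Let $\tilde{\mathbf s}(t)$ stack the errors $\mathbf s_j(t)-\mathbf s_0$. Define $\boldsymbol\Sigma(t):=E[\tilde{\mathbf s}(t)\tilde{\mathbf s}^T(t)]$ and the accumulated transient $\mathcal T_{\boldsymbol\beta}:=\sum_{t\ge0}\|E\,\tilde{\mathbf s}(t)\|^2$.

**Proposition 3:** *Assume (As1)–(As3) and ideal links. Let all sensors use the same $\mu$ and $\varepsilon$, with $\mu(\varepsilon^2+2\|\mathbf K\|)<1$ and $4\mu R<1$. Suppose $\boldsymbol\beta$ satisfies (3) with $\eta<1/3$. Then, from the same initial estimates,*
$$\frac{\mathcal T_{\mathbf 1}}{1+3\eta}\le\mathcal T_{\boldsymbol\beta}\le\frac{\mathcal T_{\mathbf 1}}{1-3\eta}.$$
*Moreover, $\boldsymbol\Sigma(t)$ is bounded for both designs, and any of their respective limit points satisfy*
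$$\frac{1-4\mu R}{1+3\eta}\,\boldsymbol\Sigma_{\mathbf 1}\preceq\boldsymbol\Sigma_{\boldsymbol\beta}\preceq\frac{\boldsymbol\Sigma_{\mathbf 1}}{(1-3\eta)(1-4\mu R)}.$$

*Proof:* Let $\mathbf H:=\mathbf I_J\otimes2\mu\mathbf K$ and $\mathbf M_{\boldsymbol\beta}:=\mu\mathbf L_{\boldsymbol\beta}\otimes\mathbf I_p$. These matrices commute. Taking $u=0$ in (2) shows that $\mathbf L_{\boldsymbol\beta}\preceq\varepsilon^2\mathbf I$, so $\mathbf H+\mathbf M_{\boldsymbol\beta}\prec\mathbf I$. Recursion (1) becomes
$$\tilde{\mathbf s}(t+1)=(\mathbf I-\mathbf H-\mathbf M_{\boldsymbol\beta})\tilde{\mathbf s}(t)-\mathbf M_{\boldsymbol\beta}\sum_{t'=0}^t\tilde{\mathbf s}(t')+\boldsymbol\xi(t+1),$$
where $\boldsymbol\xi_j(t+1):=2\mu\mathbf h_j\epsilon_j+2\mu(\mathbf K-\mathbf h_j\mathbf h_j^T)\tilde{\mathbf s}_j(t)$, with the data taken at time $t+1$. These noise vectors have mean zero and are uncorrelated across sensors and times. They satisfy
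$$2\mu\sigma^2\mathbf H\preceq E[\boldsymbol\xi(t+1)\boldsymbol\xi^T(t+1)]\preceq2\mu\big(\sigma^2+R\|\boldsymbol\Sigma(t)\|\big)\mathbf H.\tag{12}$$

Write $\tilde{\mathbf s}(t)=\mathbf F_t\tilde{\mathbf s}(0)+\sum_{t'=1}^t\mathbf F_{t-t'}\boldsymbol\xi(t')$. Each $\mathbf F_t$ is a polynomial in $\mathbf H$ and $\mathbf M_{\boldsymbol\beta}$. On a common eigenvector with respective eigenvalues $u>0$ and $v\ge0$, the generating function of $\mathbf F_t$ is
$$\frac{1-\zeta}{1-(2-u-2v)\zeta+(1-u-v)\zeta^2}.$$
This filter is stable because $u+v<1$; when $v=0$, the factor $1-\zeta$ cancels. The Yule–Walker equations give its impulse-response energy as $2/[(u+v)(4-2u-3v)]$. By partial fractions,
$$\mathbf V_{\boldsymbol\beta}:=\sum_{t\ge0}\mathbf F_t^2=2(4\mathbf I+\mathbf H)^{-1}\big[(\mathbf H+\mathbf M_{\boldsymbol\beta})^{-1}+3(4\mathbf I-2\mathbf H-3\mathbf M_{\boldsymbol\beta})^{-1}\big].$$

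We have $\mathbf M_{\mathbf 1}\preceq\mathbf I\preceq4\mathbf I-2\mathbf H-3\mathbf M_{\mathbf 1}$. Thus, by (3), both matrices inverted inside the brackets are within factors $1\pm3\eta$ of their all-bridge values. Inverting on each eigenspace of $\mathbf H$ gives
$$(1+3\eta)^{-1}\mathbf V_{\mathbf 1}\preceq\mathbf V_{\boldsymbol\beta}\preceq(1-3\eta)^{-1}\mathbf V_{\mathbf 1},\tag{13}$$
and the same comparison holds for $\mathbf H\mathbf V_{\boldsymbol\beta}$ and $\mathbf H\mathbf V_{\mathbf 1}$. Since $\mathcal T_{\boldsymbol\beta}=\mathbf V_{\boldsymbol\beta}[\tilde{\mathbf s}(0)]$, the first claim follows.

Next, $\mathbf H\mathbf V_{\boldsymbol\beta}\preceq2\mathbf I$, so (12) implies
$$\|\boldsymbol\Sigma(t)\|\le\|\mathbf F_t\tilde{\mathbf s}(0)\|^2+4\mu\Big(\sigma^2+R\max_{t'<t}\|\boldsymbol\Sigma(t')\|\Big).$$
As $4\mu R<1$, the sequence $\boldsymbol\Sigma(t)$ is bounded. Since $\sum_t\|\mathbf F_t\|^2<\infty$, the same estimate gives $\varsigma\le4\mu(\sigma^2+R\varsigma)$ for $\varsigma:=\limsup_t\|\boldsymbol\Sigma(t)\|$. Hence $\sigma^2+R\varsigma\le\sigma^2/(1-4\mu R)$. By (12), every limit point satisfies
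$$2\mu\sigma^2\mathbf H\mathbf V_{\boldsymbol\beta}\preceq\boldsymbol\Sigma_{\boldsymbol\beta}\preceq\frac{2\mu\sigma^2}{1-4\mu R}\mathbf H\mathbf V_{\boldsymbol\beta}.$$
Applying this to both designs and using (13) proves the second claim. □

The first step-size condition in Proposition 3 is the local condition of [11]. Neither condition involves the size or spectral gap of the network. Because the covariance comparison is in the semidefinite order, it applies to each sensor's error and to the disagreement between any two sensors.

## VI. Concluding Remarks

For networks with large minimum neighborhood size, the worst-case number of weighted bridges needed to approximate the all-bridge consensus matrix to any fixed accuracy is asymptotic to $J\ln\delta/\delta$. This is also the worst-case number needed for domination alone. Apart from one gain per bridge, the D-LMS recursions are unchanged.

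The selection is performed offline and uses the whole graph. Its optimality is a worst-case statement, and particular networks may need fewer bridges. Propositions 1 and 2 make no assumption on the data, but Proposition 3 requires identical sensors and a static parameter. Noisy links are not covered: with fewer bridges each sensor averages fewer noisy receptions, so (3) alone does not control the resulting error.
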